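# Comparing Optimal Transport Ambiguity Sets: When a Union of Balls Contains a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal transport models for conditional risk minimization can be written as unions of transport balls, taken over a convex set of centers and radii. We ask when such a union contains a given ball, so that one model is at least as conservative as another. We answer this for every transport cost $\|\cdot\|^q$ with $1\le q<\infty$ on a finite-dimensional space. If $q=1$, or if $q=2$ and the norm is Euclidean, a ball lies in the union only when it lies in one member, and a linear or second-order cone program gives the exact test. For every other cost this principle fails and containment is coNP-hard, even in fixed dimension. For rational $q\notin\{1,2\}$, it is already coNP-hard to decide whether one Wasserstein ball on the real line contains another. When only convex losses matter, a single convex inequality decides the comparison for all norms and exponents.

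## 1 Introduction

Decisions that use side information depend on a conditional distribution that is never observed directly. Distributionally robust optimization (DRO) replaces it by a set $\mathcal K$ of plausible laws and solves
$$\min_{\alpha\in\mathcal A}\ \sup_{\mathbb Q\in\mathcal K}\ \rho_{\mathbb Q}[\ell(Y,\alpha)].$$
Optimal transport (OT) offers several ways to build $\mathcal K$. A *predict-then-robustify* model draws one ball around an estimate of the conditional law. The full transport model of Nguyen et al. (2025) and the partial transport model of Esteban-Pérez and Morales (2022) perturb the joint law instead.

Xie and Li (2025) showed that all three are *union balls*: unions of OT balls whose centers and radii range over a convex admissible set. They used this form to compare the models. If the estimated center and radius are admissible, the joint model is at least as conservative as the predict-then-robustify model, and this gives a rule for choosing its transport budget.

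That test is only sufficient. A ball can lie inside a member that has a different center. It might also be covered by many members while lying in none of them. This raises the question studied here: *when does a union ball contain a given ball, and can the least budget that achieves this be computed?*

The answer depends only on the transport cost. We call $\|\cdot\|^q$ **regular** if $q=1$, or if $q=2$ and the norm comes from an inner product. We obtain three results. (1) For regular costs, one member always suffices and the least budget solves an explicit convex program. (2) For every other cost, one member need not suffice and computing the least budget is NP-hard, already in the partial transport model. (3) Dominance for all convex losses has an exact convex test for every cost. Table 1 summarizes them.

**Table 1. Comparing a ball with a union ball**

| Question | $q=1$ | $q=2$, Euclidean | Every other cost |
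|---|---|---|---|
| Does one member suffice for containment? | Yes (Theorem 1) | Yes (Theorem 1) | No (Theorem 3) |
| Testing containment | Linear program | Second-order cone program | coNP-hard (Theorem 4) |
| Dominance for convex losses | Convex test (Theorem 5) | Convex test (Theorem 5) | Convex test (Theorem 5) |

### 1.1 Related Literature

Within DRO, the comparisons known to us are sufficient conditions, such as the test above and the inclusions between multi-source ambiguity sets in Li and Wu (2026). Our lower bounds on worst-case values send a vanishing mass far away, a device familiar from Mohajerin Esfahani and Kuhn (2018). It settles the case $q=1$ at once, and we include that case for completeness.

The closest mathematical work is that of Gallouët, Natale and Todeschi (2024), which builds on Carlier (2008); see also Wiesel and Zhang (2022). They show that minimizing a weighted difference of two squared 2-Wasserstein distances is a convex problem of barycentric transport type. For a union with a single member, our formula for $q=2$ is a constrained counterpart of their result. The extension to unions, and the fact that this tractability holds for no other cost with $q>1$, appear to be new. Barycentric transport was introduced by Gozlan et al. (2017). Its link with convex order (Gozlan and Juillet 2020, Alfonsi et al. 2020) gives the case of Theorem 5 with one member and a test ball of radius zero, and we borrow the martingale construction from that literature.

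Hardness is known for polyhedral containment (Freund and Orlin 1985), two-stage Wasserstein DRO (Hanasusanto and Kuhn 2018) and Wasserstein barycenters (Altschuler and Boix-Adserà 2022). Those reductions let the dimension grow, whereas ours work in each fixed space. Encoding subset sums in a nonconvex separable program is classical (Sahni 1974). The main work here is to build the required nonconvexity from an arbitrary nonregular cost, against an adversary who may split mass.

## 2 An Exact Containment Test for Union Balls

### 2.1 Preliminaries and Existing Comparison Tests

Fix a norm on $\mathcal Y=\mathbb R^m$, $m\ge1$, and an exponent $q\in[1,\infty)$ with conjugate $q^*$. Put $c(y)=\|y\|^q$. Let $\mathcal W$ be the OT cost for $c(y-y')$, so that $\mathcal W^{1/q}$ is the Wasserstein metric, and let $\mathbb B_\delta(\mathbb P)=\{\mathbb Q:\mathcal W(\mathbb Q,\mathbb P)\le\delta\}$. Given outcomes $\hat y_1,\dots,\hat y_N$ and $p$ in the simplex $\Delta_N$, write $\mathbb P_p=\sum_ip_i\mathrm I_{\hat y_i}$, where $\mathrm I_y$ is a unit mass at $y$.

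**Definition 2.1 (Union ball).** An *admissible set* is a nonempty compact convex set $\mathcal V\subset\Delta_N\times\mathbb R$. Its union ball is
$$\mathcal U=\bigcup_{(p,\delta)\in\mathcal V}\mathbb B_\delta(\mathbb P_p),$$
and the balls on the right are its *members*.

Let $d_i\ge0$ be the cost of moving the $i$th covariate into the conditioning region. By Xie and Li (2025, Section 2.2), the partial transport model with mass $\beta\in(0,1]$ and budget $\delta_0$ has
$$\mathcal V=\Big\{(p,\delta):\ p\in\Delta_N,\ \ p_i\le\tfrac1{N\beta},\ \ \delta=\delta_0-\sum_ip_id_i\Big\}.\tag{1}$$
When no sample lies in the region, the full transport model with mass $\beta$ and budget $\beta\delta_0$ has the same admissible set.

We compare $\mathcal U$ with a *test ball* $\widehat{\mathbb B}=\mathbb B_{\hat\delta}(\mathbb P_{\hat p})$, where $\hat\delta\ge0$, and put $r=\hat\delta^{1/q}$. Two sufficient tests for $\widehat{\mathbb B}\subseteq\mathcal U$ are available.

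**(1) Membership.** Check that $(\hat p,\hat\delta)\in\mathcal V$. For the set (1), this gives the rule $\delta_0=\hat\delta+\sum_i\hat p_id_i$ of Xie and Li, provided that $\hat p$ respects the upper bounds.

**(2) Triangle inequality.** Find $(p,\delta)\in\mathcal V$ with $(r+\mathcal W(\mathbb P_{\hat p},\mathbb P_p)^{1/q})^q\le\delta$.

To describe the exact answer, define
$$T(\mathbb Q)=\min_{(p,\delta)\in\mathcal V}\{\mathcal W(\mathbb Q,\mathbb P_p)-\delta\},\qquad \Gamma=\sup_{\mathbb Q\in\widehat{\mathbb B}}T(\mathbb Q),\qquad \overline\Gamma=\min_{(p,\delta)\in\mathcal V}\ \sup_{\mathbb Q\in\widehat{\mathbb B}}\{\mathcal W(\mathbb Q,\mathbb P_p)-\delta\}.$$
The minima are attained by lower semicontinuity, and $\Gamma\le\overline\Gamma$. The test ball lies in the union if and only if $\Gamma\le0$, and in a single member if and only if $\overline\Gamma\le0$. For the set (1), the least budget that gives containment is $\delta_0+\Gamma$.

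### 2.2 The Single-Member Principle

Let $\Pi$ be the set of pairs $(\pi,\delta)$ such that $\pi\in\mathbb R_+^{N\times N}$ has row sums $\hat p$ and its column sums $p$ satisfy $(p,\delta)\in\mathcal V$. For $(I,J)\sim\pi$, write $X=\hat y_I$ and $Y=\hat y_J$. The *barycentric cost* of $\pi$ is
$$b(\pi)=\big\|X-\mathbb E[Y\mid I]\big\|_{L^q}=\Big(\sum_{i:\hat p_i>0}\hat p_i^{\,1-q}\Big\|\sum_j\pi_{ij}(\hat y_i-\hat y_j)\Big\|^q\Big)^{1/q}.$$
It is a convex function of $\pi$.

**Theorem 1.** *If the cost is regular, then*
$$\Gamma=\overline\Gamma=\hat\delta+\min_{(\pi,\delta)\in\Pi}\Big\{\sum_{i,j}\pi_{ij}\,c(\hat y_i-\hat y_j)+2(q-1)\,r\,b(\pi)-\delta\Big\}.\tag{2}$$

For polyhedral $\mathcal V$, this is a linear program when $q=1$ and a second-order cone program when $q=2$. Substituting (1) gives the exact calibration rule.

**Corollary 2.** *For a regular cost, the partial transport model contains $\widehat{\mathbb B}$ if and only if*
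$$\delta_0\ge\hat\delta+\min_{\pi\ge0}\Big\{\sum_{i,j}\pi_{ij}\big(c(\hat y_i-\hat y_j)+d_j\big)+2(q-1)\,r\,b(\pi):\ \sum_j\pi_{ij}=\hat p_i,\ \sum_i\pi_{ij}\le\tfrac1{N\beta}\Big\}.$$

**Example 2.1.** On the line, take $q=2$, $\hat y=(0,1,-1)$, $d=(D,0,0)$, $\beta=1/3$ and $\hat p=(1,0,0)$. The membership test requires the budget $\hat\delta+D$, and the triangle inequality requires $\hat\delta+\min\{D,1+2r\}$. The least budget is $\hat\delta+\min\{D,1\}$.

The next theorem shows that Theorem 1 characterizes the regular costs.

**Theorem 3.** *The following are equivalent.*

*(i) The cost is regular.*

*(ii) Whenever a union ball contains a test ball, one of its members does.*

*(iii) Statement (ii) holds for the admissible sets of the form (1).*

For a nonregular cost, the proof builds a *switch*. This is a finite group of samples against which an atom of the test center has exactly two best destinations, at different costs, and loses by splitting between them. Two switches that share one budget have two worst cases, and no member contains both.

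## 3 A Complexity Dichotomy for Containment

In this section the space and the cost are fixed. We assume that $q$ is rational and that the norm of a rational vector can be computed to any number of bits in polynomial time. The input is rational, and $\mathcal V$ is given by linear inequalities, possibly with auxiliary variables.

For a regular cost, the ellipsoid method applied to (2) computes $\Gamma$ within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Unless P = NP, no other cost allows this.

**Theorem 4.** *Suppose that the cost is not regular.*

*(i) Deciding whether $\widehat{\mathbb B}\subseteq\mathcal U$ is coNP-hard, and computing $\Gamma$ within a tolerance given in binary is NP-hard. This holds for the sets (1), with all $d_i>0$ and with $\hat p$ a nearest-neighbor estimate, that is, uniform on the samples with the smallest $d_i$.*

*(ii) There is $\varepsilon_0>0$, depending only on the cost, such that computing $\Gamma$ within $\varepsilon_0\hat\delta$ is NP-hard for polyhedral $\mathcal V$. This holds even when $|\delta|$ and $\mathcal W(\mathbb P_{\hat p},\mathbb P_p)$ are at most $\hat\delta/\varepsilon_0$ throughout $\mathcal V$.*

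*(iii) For $c(y)=|y|^q$ on $\mathbb R$ with $q\notin\{1,2\}$, deciding whether $\mathbb B_{\hat\delta}(\widehat{\mathbb P})\subseteq\mathbb B_\delta(\mathbb P)$ for two empirical distributions $\widehat{\mathbb P}$ and $\mathbb P$ is coNP-hard.*

**Remark.** Any positive numbers $d_i$ arise from scalar covariates $\hat x_i=d_i$ and the conditioning region $\{0\}$, so part (i) also covers the full transport model. Parts (i) and (iii) give hardness in the weak sense, while part (ii) does not depend on numerical precision. Part (iii) shows that hardness persists without a union. We do not classify this two-ball special case in fixed spaces of dimension two or more.

## 4 Tractable Comparison for Convex Losses

Containment orders two models for every loss. Tractable risk minimization, however, mostly uses convex losses. Write $\mathbb Q\le_{\rm cx}\mathbb Q'$ if $\mathbb E_{\mathbb Q}\ell\le\mathbb E_{\mathbb Q'}\ell$ for all convex $\ell:\mathcal Y\to\mathbb R$. For this weaker comparison, the single-member principle holds for every cost.

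**Theorem 5.** *Let $\mathcal U\neq\emptyset$. For every norm and every $q\in[1,\infty)$, the following are equivalent.*

*(a) $\sup_{\mathbb Q\in\widehat{\mathbb B}}\mathbb E_{\mathbb Q}\ell\le\sup_{\mathbb Q\in\mathcal U}\mathbb E_{\mathbb Q}\ell$ for every convex piecewise linear $\ell$.*

*(b) There is a member $\mathbb B$ of $\mathcal U$ such that every $\mathbb Q\in\widehat{\mathbb B}$ satisfies $\mathbb Q\le_{\rm cx}\mathbb Q'$ for some $\mathbb Q'\in\mathbb B$.*

*(c) Some $(\pi,\delta)\in\Pi$ satisfies $(r+b(\pi))^q\le\delta$.*

Condition (c) is the triangle inequality test with the barycentric cost in place of the Wasserstein distance. For the set (1), the least budget is the minimum of $(r+b(\pi))^q+\sum_{i,j}\pi_{ij}d_j$ over the plans in Corollary 2.

**Remark.** By (b), condition (c) orders the worst-case values of every criterion that is monotone in convex order, simultaneously for all decisions. Such criteria include mean–variance, mean–CVaR, convex shortfall risk and convex distortions of convex losses. If only losses of the form $\ell(Y^\top\alpha)$ are considered, we claim only that (c) is sufficient.

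## Supplement: Technical Appendices

### EC.1. Results from the Literature

- **(R1)** A continuous convex–concave function on a product of nonempty compact convex sets has a saddle point (Sion 1958).
- **(R2)** A finite convex function on $\mathbb R^m$ is differentiable almost everywhere. If it is differentiable at $\zeta$, then subgradients at points tending to $\zeta$ tend to its gradient at $\zeta$. A finite concave function on a convex set has a supergradient at each relative interior point (Rockafellar 1970, Theorem 25.5, Corollary 24.5.1 and Theorem 23.4).
- **(R3)** A norm that satisfies the parallelogram law comes from an inner product (Jordan and von Neumann 1935).
- **(R4)** PARTITION is NP-complete: given positive integers $a_1,\dots,a_n$, decide whether $\sum_k\sigma_ka_k=0$ for some signs $\sigma_k$ (Karp 1972). For some $\varepsilon_1>0$, it is NP-hard to compute the maximum cut of an $n$-vertex graph of maximum degree three within $\varepsilon_1n$ (Berman and Karpinski 1999).
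- **(R5)** A real number defined by a first-order formula in polynomial inequalities with rational coefficients is algebraic (Tarski 1951). A fixed number of this kind can therefore be computed to any number of bits in polynomial time.

### EC.2. Main Proofs

#### EC.2.1. Proofs of Section 2

We begin with a lemma that turns a dual certificate into a perturbation of the test center.

**Lemma 6.** *Let $\Pi'\subseteq\Pi$ be nonempty, compact and convex, let $g$ be continuous and convex on $\Pi'$, let $a\ge0$, and put $\gamma=\min_{\Pi'}(g+ab)$. For each $\varepsilon>0$ there are a finitely valued random variable $S$ and functions $I,\xi,\xi^\sharp$ of $S$ such that $I\sim\hat p$,*
$$\|\xi\|_{L^{q^*}}=\|\xi^\sharp\|_{L^q}=\mathbb E\langle\xi,\xi^\sharp\rangle=1,$$
*and the following holds. If $J$ is coupled with $S$, $\pi$ is the law of $(I,J)$, and $(\pi,\delta)\in\Pi'$, then*
$$g(\pi,\delta)+a\,\mathbb E\langle\xi,X-Y\rangle\ge\gamma-\varepsilon.$$
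*Here $\xi$ takes values in the dual space and $\xi^\sharp$ in $\mathcal Y$.*

**Proof of Lemma 6.** Discard the rows with $\hat p_i=0$. By duality, $b(\pi)$ is the maximum of $\mathbb E\langle\zeta_I,X-Y\rangle$ over all $(\zeta_i)$ with $\|\zeta_I\|_{L^{q^*}}\le1$. By (R1), one such $\zeta$ satisfies $g+a\,\mathbb E\langle\zeta_I,X-Y\rangle\ge\gamma$ on all of $\Pi'$.

Let $A$ be an event of probability $\eta$, independent of $I$, and put $S=(I,\mathbf 1_A)$. Set $\xi=\zeta_I$ off $A$ and $\xi=w$ on $A$, with the vector $w$ chosen so that $\|\xi\|_{L^{q^*}}=1$. Then $\|w\|_*\le\eta^{-1/q^*}$, so $\mathbb E\|\xi-\zeta_I\|_*\le\eta^{1/q}+\eta$. Since $X-Y$ is bounded, a small $\eta$ gives the inequality. Take $\xi^\sharp$ to attain equality in Hölder's inequality. ∎

**Proof of Theorem 1.** Fix $(\pi,\delta)\in\Pi$. For $\mathbb Q\in\widehat{\mathbb B}$, take $Z\sim\mathbb Q$ with $\|Z-X\|_{L^q}\le r$, conditionally independent of $J$ given $I$. If $q=1$, then $\mathbb E\|Z-Y\|\le\hat\delta+\mathbb E\|X-Y\|$. If $q=2$, then
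$$\mathbb E\|Z-Y\|^2=\mathbb E\|Z-X\|^2+2\,\mathbb E\langle Z-X,X-Y\rangle+\mathbb E\|X-Y\|^2.\tag{3}$$
In the middle term, $Y$ may be replaced by $\mathbb E[Y\mid I]$, so that term is at most $2rb(\pi)$. In both cases, $\overline\Gamma$ is at most the right side of (2).

It remains to bound $\Gamma$ from below. For $q=1$, let $Z=X+(\hat\delta/\eta)w\mathbf 1_A$, where $\|w\|=1$ and $A$ has probability $\eta$. The law of $Z$ lies in $\widehat{\mathbb B}$. Every coupling with $Y\sim\mathbb P_p$ satisfies
$$\mathbb E\|Z-Y\|\ge\hat\delta+\mathbb E\|X-Y\|-2\eta\max_{i,j}\|\hat y_i-\hat y_j\|.$$
Let $\eta\to0$.

For $q=2$, identify $\mathcal Y$ with its dual and apply Lemma 6 with $\Pi'=\Pi$, $g=\mathbb E\|X-Y\|^2-\delta$ and $a=2r$. The law $\mathbb Q$ of $Z=X+r\xi$ lies in $\widehat{\mathbb B}$. Any coupling of $\mathbb Q$ with $\mathbb P_p$ extends to a coupling of $S$ and $J$. Hence (3) gives $T(\mathbb Q)\ge\hat\delta+\gamma-\varepsilon$. Let $\varepsilon\to0$. ∎

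For the rest of this subsection the cost is not regular, so $q>1$. We build the switch in three lemmas. The first shows that a light, distant sample acts like a linear function.

**Lemma 7.** *The set $\mathcal G$ of gradients of $c$ is closed under multiplication by real numbers and spans the dual space. For $f\in\mathcal G$ and integers $K\ge1$, there are rational points $z_K(f)$ such that $H_K=c(\cdot-z_K(f))/K$ has the following properties.*

*(a) On each bounded set, the Lipschitz constant of $H_K-f$ tends to zero as $K\to\infty$.*

*(b) $H_K(y)-H_K(0)\le C_f(\|y\|+\|y\|^q/K)$ for all $y$ and $K$.*

**Proof of Lemma 7.** The first claim holds because $c$ is even and homogeneous of degree $q>1$. If every gradient vanishes on a vector $w$, then the locally Lipschitz function $c$ is constant along $w$, so $w=0$.

Let $f=\nabla c(\zeta)$ and $R=K^{1/(q-1)}$. Choose a rational $z_K(f)$ within distance one of $-R\zeta$. By homogeneity, $\partial H_K(y)=\partial c\big((y-z_K(f))/R\big)$. The argument of $\partial c$ lies within $(1+\|y\|)/R$ of $\zeta$, so (R2) gives (a). Subgradients of $c$ at $x$ have dual norm $q\|x\|^{q-1}$, which gives (b). ∎

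**Lemma 8.** *There are rational points $y^-,y^+$ with $s^-:=c(y^-)<s^+:=c(y^+)$, integers $4\le K\le L$, rational points $z_1=0$, $z_2=y^-$, $z_3=y^+$, $z_4,\dots,z_L$, and real numbers $e_K,\dots,e_L$, $C$, $\lambda>1$, $\kappa_1>0$ with the following properties. Put*
$$F(y)=\frac1K\Big[\sum_{j<K}c(y-z_j)+\min_{j\ge K}\{c(y-z_j)+e_j\}\Big],\qquad D^\pm(y)=\|y-y^\pm\|+\|y-y^\pm\|^q.$$
*Then*
$$F(y)\le C+\lambda c(y)-\kappa_1\min\{D^-(y),D^+(y)\}\quad\text{for all }y,\tag{4}$$
*with equality at $y^\pm$. No index attains the minimum in $F$ at both $y^-$ and $y^+$. Each $e_j$ is a rational number minus the value of $c$ at a rational point.*

We call $z_j$ a *mandatory* site if $j<K$ and an *optional* site otherwise.

**Proof of Lemma 8.** Fix a basis $f_1,\dots,f_m\in\mathcal G$ of the dual space.

*Step 1: failure of concavity along a ray.* There are $v\ne0$ and $z$ such that $t\mapsto c(tv-z)-c(tv)$ has a positive second difference at $t=1,2,3$. For $q>2$ take $z=-v$, and for $q<2$ take $z=v$. In both cases the function is strictly convex on $[1,3]$.

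For $q=2$, some $v,w$ satisfy $c(w+v)+c(w-v)>2c(w)+2c(v)$. Otherwise the opposite weak inequality would hold for all pairs. Applying it also to $(w\pm v)/2$ would give the parallelogram law, contrary to (R3). Take $z=2v-w$.

The strict inequality survives small perturbations. We may therefore assume that $v,z$ are rational and that $f_j(v)\ne0$ for all $j$. Rescale so that $f_j(v)=1$. We may also choose $\lambda_0>1$ and $\kappa_0>0$ such that, with
$$\phi(t)=c(tv-z)-\lambda_0c(tv),$$
the function $\phi(t)-\kappa_0t^2$ is not concave on $[1,3]$. It then lies below its chord on some subinterval $[t_0,t_1]$ with $t_0<t_1$. There $\phi$ lies below its own chord by at least $\kappa_0(t-t_0)(t_1-t)$.

In particular, the slope of this chord lies strictly between $\phi'_+(t_0)$ and $\phi'_-(t_1)$. Since $\phi$ is convex plus smooth, $\phi'_+$ is right-continuous and $\phi'_-$ is left-continuous. We can thus move the endpoints slightly inward to rationals $t^-<t^+$ and keep a gap that is linear near both ends and positive in between. Let $\omega$ be the slope of the new chord, and set
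$$y^\pm=t^\pm v,\qquad \tau=\frac1m\sum_jf_j,\qquad \Lambda(t)=\min\{t-t^-,\,t^+-t\},\qquad \Phi(y)=c(y-z)-\lambda_0c(y)-\omega\tau(y).$$
Then $c(y^-)<c(y^+)$, $\Phi(y^-)=\Phi(y^+)$, and for some $\kappa>0$,
$$\Phi(tv)\le\Phi(y^\pm)-2\kappa\Lambda(t)\qquad(t^-\le t\le t^+).\tag{5}$$

*Step 2: a model function with two sharp peaks.* For an integer $M\ge\kappa$, define two families of affine functions,
$$\ell^\pm_{j,a}(y)=(M\mp a)(f_j(y)-t^\pm)+Mt^\pm,\qquad j\le m,\quad a\in\{\kappa,M\}.$$
Write $\min\ell$ for the minimum over both families, and let $\Psi=\Phi-M\tau+\min\ell$.

Given $y$, put $u=\min_jf_j(y)$, let $t$ be the point of $[t^-,t^+]$ nearest to $u$, and put $\varrho=\tau(y)-u+|u-t|\ge0$. Since $M\mp a\ge0$, we have $\min\ell(y)=Mu+\min_a a\Lambda(u)$. It follows that
$$\Psi(y)=\Phi(y)+\kappa\Lambda(t)-M\varrho.$$
Next, $|f_j(y-tv)|\le m\varrho$ for every $j$, so $\|y-tv\|\le C_0\varrho$. The function $\Phi$ is locally Lipschitz and bounded above. Hence $\Phi(y)\le\Phi(tv)+C_1\varrho$ for all $y$. Neither $C_0$ nor $C_1$ depends on $M$.

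Fix $M\ge C_1+\kappa$ and write $\operatorname{dist}(y)=\min_\pm\|y-y^\pm\|$. Then $\operatorname{dist}(y)\le C_0\varrho+\|v\|\Lambda(t)$, and $\Psi(y^\pm)=\Phi(y^\pm)$. By (5), for some $\kappa'>0$,
$$\Psi(y)\le\Psi(y^\pm)-\kappa(\Lambda(t)+\varrho)\le\Psi(y^\pm)-\kappa'\operatorname{dist}(y).\tag{6}$$

*Step 3: realization by sites.* Let $K$ be large. The $K-1$ mandatory sites are $0$, $y^-$, $y^+$, the $m$ points $z_K(-(M+\omega)f_j/m)$, and $K-m-4$ copies of $z$.

Each $\ell=\ell^\pm_{j,a}$ gives one optional site $z'=z_K((M\mp a)f_j)$, with offset $e'=KMt^\pm-c(y^\pm-z')$. The function $\tilde\ell=(c(\cdot-z')+e')/K$ agrees with $\ell$ at the point $y^\pm$ of the same sign.

By Lemma 7, the function
$$G(y)=\frac1K\sum_{j<K}c(y-z_j)-c(y-z)+(M+\omega)\tau(y)$$
has Lipschitz constant $o(1)$ on bounded sets as $K\to\infty$. Put $\lambda=\lambda_0+(G(y^+)-G(y^-))/(s^+-s^-)$, so that $\lambda\to\lambda_0$. Then
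$$F-\lambda c=\Psi+\big[G-(\lambda-\lambda_0)c\big]+\big[\min\tilde\ell-\min\ell\big].\tag{7}$$

Consider any fixed ball containing $y^\pm$. The first bracket has Lipschitz constant $o(1)$ there and takes equal values at $y^-$ and $y^+$.

For the second bracket, note that at $y^\pm$ the functions $\ell$ of the same sign equal $Mt^\pm$, while those of the other sign are larger by at least $\kappa(t^+-t^-)$. For large $K$, on a fixed neighborhood of $y^\pm$, both minima therefore involve only the family of the same sign. This proves the claim about minimizing indices. It also shows that the bracket is $o(1)\|y-y^\pm\|$ on that neighborhood. Elsewhere in the ball the bracket is $o(1)$ and $\operatorname{dist}$ is bounded below.

Thus $F-\lambda c$ takes a common value $C$ at $y^\pm$. By (6) and (7), for large $K$,
$$F-\lambda c\le C-\tfrac12\kappa'\operatorname{dist}\quad\text{on the fixed ball}.\tag{8}$$
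Finally, Lemma 7 gives $F(y)-C\le c(y-z)+C_2(1+\|y\|+\|y\|^q/K)$ for all $y$, with $C_2$ independent of large $K$. Since $\lambda\to\lambda_0>1$, there is a radius $R_0\geq1$, also independent of large $K$, such that
$$F(y)-\lambda c(y)\le C-\tfrac12(\lambda_0-1)c(y)\qquad(\|y\|\ge R_0).$$
Apply (8) on a ball of radius at least $R_0$ and fix $K$. The two bounds give (4). ∎

We next pass from points to distributions. For $|\theta|\le1/2$, call $w\in\Delta_L$ *$\theta$-feasible* if $w_2=(1-\theta)/K$, $w_3=(1+\theta)/K$, and $w_j=1/K$ for the other mandatory sites. The optional sites then carry total weight $1/K$. Define
$$T_\theta(\mathbb Q)=\min_{w\ \theta\text{-feasible}}\Big\{\mathcal W\Big(\mathbb Q,\sum_jw_j\mathrm I_{z_j}\Big)+\sum_{j\ge K}w_je_j\Big\},\qquad g(y)=\frac{c(y-y^+)-c(y-y^-)}K.$$
Put $g_0=g(y^-)=-g(y^+)>0$. Since $c$ and $g$ are locally Lipschitz and grow at most like $\|y\|^q$, there is $C_3$ with
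$$|c-s^\pm|\le C_3D^\pm,\qquad |g\pm g_0|\le C_3D^\pm.\tag{9}$$

**Lemma 9.** *There is $\kappa_2>0$ such that, for $|\theta|\le1/2$ and every $\mathbb Q$ with a finite $q$th moment,*
$$T_\theta(\mathbb Q)\le C+\lambda\,\mathbb E_{\mathbb Q}c+\theta\,\mathbb E_{\mathbb Q}g-\kappa_2\min_\pm\mathbb E_{\mathbb Q}D^\pm,\tag{10}$$
*with equality at $\mathbb Q=\mathrm I_{y^\pm}$.*

**Proof of Lemma 9.** From each point $y$, send the prescribed fractions to the mandatory sites and the fraction $1/K$ to an optional site that attains the minimum in $F(y)$. The resulting weights are $\theta$-feasible, and the total cost is $\mathbb E_{\mathbb Q}[F+\theta g]$. This plan is optimal for a unit mass, which gives the equality.

Choose disjoint balls $U^\pm$ around $y^\pm$ on which $\mp g\ge g_0/2$, and put $\mu=\min_\pm\mathbb Q(U^\pm)$. The plan sends mass at least $\mu/(2K)$ from $U^-$ to $y^+$, and at least as much from $U^+$ to $y^-$. Exchanging the destinations of these two masses saves at least $\mu g_0/2$. By (4),
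$$T_\theta(\mathbb Q)\le C+\lambda\mathbb E_{\mathbb Q}c+\theta\mathbb E_{\mathbb Q}g-\kappa_1\mathbb E_{\mathbb Q}\min_\pm D^\pm-\mu g_0/2.$$
Suppose that $\mu=\mathbb Q(U^+)$; the other case is symmetric. The ratio $D^-/D^+$ is bounded off $U^+$, and $D^-$ is bounded on $U^+$. Hence $D^-\le C_4(\min_\pm D^\pm+\mathbf 1_{U^+})$, and integrating gives (10). ∎

Put $\psi(s)=\min\{1,|s-s^-|,|s-s^+|\}$. By (9) and (10), for some $\kappa_3>0$,
$$T_0(\mathbb Q)\le C+\lambda s-\kappa_3\psi(s)^2,\qquad s=\mathbb E_{\mathbb Q}c.\tag{11}$$

We now place several switches far apart. Given positive integers $a_1,\dots,a_n$ with sum $A$, take anchors $o_k=kRy^+$ and $N=nL$ samples, arranged in $n$ blocks:
$$\hat y_{kj}=o_k+a_k^{1/q}z_j,\qquad d_{kj}=\begin{cases}1,&j=1,\\2,&1<j<K,\\ a_ke_j+H,&j\ge K.\end{cases}$$
Call $c(y-\hat y_{kj})+d_{kj}$ the *price* of sample $(k,j)$ at $y$. Choose $H$, and then $R$, so large that the optional samples have $d_{kj}>2$ and the following holds at each point $o_k+a_k^{1/q}y^\pm$. The mandatory samples of block $k$ are strictly cheaper than its optional samples, which are strictly cheaper than all samples of other blocks. Integers $H,R=O(A)$ suffice.

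Let $\hat p$ be uniform on the samples $(k,1)$, whose outcomes are the anchors. Use the set (1) with $\beta=K/L$, so that each weight is at most $1/(nK)$, and put
$$\hat\delta=\frac{A(s^-+s^+)}{2n},\qquad H'=\frac{2K-3+H}K,\qquad \delta_0=H'+\frac{A\,(F(y^-)+F(y^+))}{2n}=H'+\frac{AC}n+\lambda\hat\delta.$$

**Lemma 10.** *If $(a_k)$ admits a partition, then $\Gamma=0$. Otherwise $\Gamma\le-\varepsilon_2/(nA^2)$, where $\varepsilon_2>0$ depends only on the switch.*

**Proof of Lemma 10.** Let $\mathbb Q\in\widehat{\mathbb B}$. An optimal coupling with $\mathbb P_{\hat p}$ writes $\mathbb Q$ as the average over $k$ of the images of laws $\mathbb Q_k$ under $y\mapsto o_k+a_k^{1/q}y$. The numbers $s_k=\mathbb E_{\mathbb Q_k}c$ satisfy $\sum_ka_ks_k\le n\hat\delta$.

Take $p_{kj}=w^k_j/n$, where $w^k$ attains $T_0(\mathbb Q_k)$, and transport within blocks. By (11),
$$T(\mathbb Q)\le\frac1n\sum_ka_kT_0(\mathbb Q_k)+H'-\delta_0\le-\frac1n\Big[\lambda\Big(n\hat\delta-\sum_ka_ks_k\Big)+\kappa_3\sum_ka_k\psi(s_k)^2\Big].\tag{12}$$
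In particular, $\Gamma\le0$.

Suppose that $\sum_k\sigma_ka_k=0$. The uniform law $\mathbb Q_\sigma$ on the points $o_k+a_k^{1/q}y^{\sigma_k}$ lies in $\widehat{\mathbb B}$. In any plan from $\mathbb Q_\sigma$ to an admissible center, each atom has mass $1/n$ and sends at most $1/(nK)$ to any one sample. It therefore pays at least $1/(nK)$ times the sum of its $K$ lowest prices, that is, at least $(a_kF(y^{\sigma_k})+H')/n$. These amounts sum to $\delta_0$. Hence $T(\mathbb Q_\sigma)\ge0$, and $\Gamma=0$.

Conversely, suppose that $T(\mathbb Q)>-\varepsilon/n$ for some $\varepsilon<\kappa_3$. By (12), we have $0\le n\hat\delta-\sum_ka_ks_k<\varepsilon/\lambda$, and there are signs with $|s_k-s^{\sigma_k}|<\sqrt{\varepsilon/\kappa_3}$. Thus
$$\frac{s^+-s^-}2\Big|\sum_k\sigma_ka_k\Big|=\Big|\sum_ka_ks^{\sigma_k}-n\hat\delta\Big|\le\frac\varepsilon\lambda+A\sqrt{\varepsilon/\kappa_3}.$$
For $\varepsilon=\varepsilon_2/A^2$ with $\varepsilon_2$ small, the integer $\sum_k\sigma_ka_k$ must vanish. ∎

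**Proof of Theorem 3.** Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. For a nonregular cost, apply Lemma 10 with $(a_1,a_2)=(1,1)$. Then $\Gamma=0$, so $\widehat{\mathbb B}\subseteq\mathcal U$.

Suppose that a member with weights $p$ contains $\mathbb Q_\sigma$, where $\sigma=(+,-)$ or $(-,+)$. Then the price bound in the proof of Lemma 10 is tight for each atom. Hence $p$ gives total weight $1/(2K)$ to the optional samples of block 1, all of it on indices that attain the minimum in $F(y^{\sigma_1})$. By Lemma 8, these index sets are disjoint for the two choices of $\sigma$. No member contains both laws, so (iii) fails. ∎

#### EC.2.2. Proofs of Section 3

**Proof of Theorem 4.** *(i)* The instance of Lemma 10 has the stated form. The switch is fixed, so the data are bounded by a polynomial in $nA$ and can be computed to any number of bits in polynomial time.

Suppose that the outcomes, the $d_i$, $\delta_0$ and $r$ each change by at most $\eta\le1$. Each center moves by at most $\eta$ in the metric $\mathcal W^{1/q}$. The old and new test balls are within Hausdorff distance $2\eta$, by the map $Z\mapsto\tilde X+(\tilde r/r)(Z-X)$, where tildes mark the new data. Hence $\Gamma$ changes by at most $\eta\,\mathrm{poly}(nA)$.

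Lower $\delta_0$ by half the gap $\varepsilon_2/(nA^2)$. Then round the data to polynomially many bits, so that $\Gamma$ changes by less than a quarter of the gap. The result has $\Gamma>0$ if a partition exists and $\Gamma<0$ otherwise, with $|\Gamma|$ at least a quarter of the gap. Both claims follow from (R4).

*(ii)* Take two disjoint copies of a graph of maximum degree three. The resulting graph $([n],E)$ has a maximum cut with equal sides. Use the outcomes, $\hat p$ and $\hat\delta$ of Lemma 10, with all $a_k=1$ and with $R$ a large constant. Fix a rational $\eta>0$ with $3\eta\le1/2$ and $3\eta C_3\le\kappa_2$.

For $x\in[-1,1]^E$, put $\theta_k=\eta\sum_{l:\{k,l\}\in E}x_{kl}$. Let $\mathcal V$ consist of the pairs
$$p_{kj}=w^k_j/n,\qquad\delta=C+\lambda\hat\delta-\frac1n\sum_k\sum_{j\ge K}w^k_je_j,$$
where $x$ varies and each $w^k$ is $\theta_k$-feasible. This is a polytope with a description of polynomial size. The quantities $|\delta|$ and $\mathcal W(\mathbb P_{\hat p},\mathbb P_p)$ are bounded by constants, and $\hat\delta$ is a positive constant.

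Decompose $\mathbb Q\in\widehat{\mathbb B}$ as before, and let $\sigma_k$ attain $\min_\pm\mathbb E_{\mathbb Q_k}D^\pm$. By (9), (10) and the choice of $\eta$,
$$T_{\theta_k}(\mathbb Q_k)\le C+\lambda s_k-g_0\theta_k\sigma_k.$$
Averaging over $k$ and optimizing over $x$ gives
$$T(\mathbb Q)\le-\frac{\eta g_0}n\sum_{\{k,l\}\in E}|\sigma_k+\sigma_l|.\tag{13}$$

If $\sum_k\sigma_k=0$, then $\mathbb Q_\sigma\in\widehat{\mathbb B}$. Both $\mathbb Q_\sigma$ and every center give mass $1/n$ to each block. All mass sent between blocks can therefore be rerouted within blocks, which is cheaper for large $R$. So optimal plans stay within blocks, and the equality case of Lemma 9 gives equality in (13). Thus
$$\Gamma=-\frac{2\eta g_0}n\big(|E|-\operatorname{maxcut}\big).$$
Rounding as in (i) and applying (R4) proves (ii).

*(iii)* We build a switch without optional sites. Put $h(y)=|y-1|^q$ and $\Phi=h-2c$, a continuously differentiable function. For $y\ne0,1$, the sign of $\Phi''$ is that of $|y-1|^{q-2}-2|y|^{q-2}$. There is thus a bounded open interval $I_0$ on which $\Phi$ is strictly convex, and $\Phi$ is locally strongly concave outside its closure. The interval contains $0$ if $q>2$ and $1$ if $q<2$.

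Hence $\Phi'$ decreases from $+\infty$, increases on $I_0$, and then decreases to $-\infty$. By the intermediate value theorem, there is $\omega$ such that $\Phi(y)-\omega y$ has exactly two global maximizers, one on each side of $\overline{I_0}$. Since $\Phi'$ has only one zero, $\omega\ne0$.

The two maximizers have different absolute values. If they were $\pm t$, equality of the maxima and stationarity would give $h(t)-h(-t)=2\omega t$ and $h'(t)+h'(-t)=2\omega$. Then
$$0=t\big(h'(t)+h'(-t)\big)-\big(h(t)-h(-t)\big)=\int_0^tu\big(h''(u)-h''(-u)\big)\,du.$$
This is impossible: the integrand has a constant strict sign, because $|u-1|<u+1$ and $q\ne2$.

Choose disjoint compact intervals $U^\pm$ with rational endpoints around the two maximizers. Take them disjoint from $\overline{I_0}$ and such that $\max_{U^-}c<\min_{U^+}c$. With $z=z_K(-\omega)$ from Lemma 7, put
$$\mathbb P_0=(1-1/K)\,\mathrm I_1+(1/K)\,\mathrm I_z,\qquad F(y)=\mathcal W(\mathrm I_y,\mathbb P_0).$$
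As $K\to\infty$ and $\lambda\to2$, the function $F-F(0)-\lambda c$ tends to $\Phi(y)-\omega y-1$ locally uniformly. By Lemma 7(b), it tends to $-\infty$ as $|y|\to\infty$, uniformly in these parameters. Since $|z|$ is of order $K^{1/(q-1)}$, the term $c(y-z)/K$ has second derivative $O(1/|z|)$ on bounded sets. On $U^\pm$, the ratio $h''/c''$ is bounded by a number below $2$, and $c''$ is bounded away from zero.

Consequently, for a small rational $\eta>0$ and then a large $K$, the following hold for all $|\lambda-2|\le\eta$.

- The function $F-\lambda c$ is strongly concave on each of $U^\pm$.
- Its supremum outside the interiors of $U^\pm$ is below its global maximum.

The difference between its maxima on $U^+$ and on $U^-$ is continuous and strictly decreasing in $\lambda$. For large $K$ it changes sign on $[2-\eta,2+\eta]$, because its limit does. Exactly one $\lambda$ in this interval therefore gives two global maximizers $y^\pm\in U^\pm$, with a common value $C$. By (R5), the numbers $\lambda$, $y^\pm$ and $C$ are algebraic.

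Inequality (4) now holds with $D^\pm(y)$ redefined as $|y-y^\pm|^2$ for $|y-y^\pm|\le1$ and as $|y-y^\pm|^q$ otherwise. The function $c(y-1)-c(y-z)$ is strictly monotone, so its values on $U^-$ and $U^+$ are separated. The exchange in the proof of Lemma 9, applied to the sites $1$ and $z$, gives
$$\mathcal W(\mathbb Q,\mathbb P_0)\le C+\lambda\,\mathbb E_{\mathbb Q}c-\kappa_2\min_\pm\mathbb E_{\mathbb Q}D^\pm$$
for some $\kappa_2>0$. With $s^\pm=c(y^\pm)$, we have $|c-s^\pm|\le C_5(\sqrt{D^\pm}+D^\pm)$. Jensen's inequality then yields (11) for $T_0=\mathcal W(\cdot,\mathbb P_0)$.

Given $(a_k)$, let $\widehat{\mathbb P}$ be uniform on the anchors $o_k=kR$, and let $\mathbb P$ be the average of the images of $\mathbb P_0$ under $y\mapsto o_k+a_k^{1/q}y$. Thus $\mathbb P$ is an empirical distribution on $nK$ points, counted with multiplicity. Take $\hat\delta=A(s^-+s^+)/(2n)$ and $\delta=AC/n+\lambda\hat\delta$.

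The bound (12), with $H'=0$, and the gap derived from it use only (11), so they still hold. If $\sigma$ is a partition and $R=O(A)$ is large enough, optimal transport from $\mathbb Q_\sigma$ stays within blocks, as in (ii), and costs exactly $\delta$. The conclusion of Lemma 10 follows, and we finish as in (i). ∎

#### EC.2.3. Proofs of Section 4

**Proof of Theorem 5.** *(c)⇒(b).* Let $p$ be the column sums of $\pi$. For $\mathbb Q\in\widehat{\mathbb B}$, take $Z\sim\mathbb Q$ with $\|Z-X\|_{L^q}\le r$, conditionally independent of $J$ given $I$. Put $Z'=Z+Y-\mathbb E[Y\mid I]$. Then $\mathbb E[Z'\mid Z]=Z$, so the law of $Z'$ dominates $\mathbb Q$ in convex order. It lies in $\mathbb B_\delta(\mathbb P_p)$ because $\|Z'-Y\|_{L^q}\le r+b(\pi)$.

*(b)⇒(a)* is immediate.

*(a)⇒(c).* Suppose that (c) fails. Apply Lemma 6 with $\Pi'=\Pi\cap\{\delta\ge0\}$, $g=r-\delta^{1/q}$ and $a=1$. Then $\gamma>0$, and we take $\varepsilon=\gamma/2$. Let $\mu$ be the law of $S$. For each law $\nu$ on the support of $\mu$, define
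$$\varphi(\nu)=\sup\big\{\mathbb E\langle\xi(S'),Z'\rangle:\ S'\sim\nu,\ \operatorname{law}(Z')\in\mathcal U\big\}.$$
The set $\mathcal U$ has bounded first moments. It is convex because $\mathcal V$ is convex and $\mathcal W$ is jointly convex. Hence $\varphi$ is finite and concave.

Suppose that $Z'$ has its law in a member $\mathbb B_\delta(\mathbb P_p)$ and is coupled with $S$. Extend the coupling by $J\sim p$ with $\|Z'-Y\|_{L^q}\le\delta^{1/q}$. Hölder's inequality and Lemma 6 give
$$\mathbb E\langle\xi,Z'\rangle\le\mathbb E\langle\xi,Y\rangle+\delta^{1/q}\le\mathbb E\langle\xi,X\rangle+r-\gamma/2.$$
The right side is therefore an upper bound on $\varphi(\mu)$.

By (R2), $\varphi$ has a supergradient $u$ at $\mu$. Define the convex piecewise linear loss $\ell(y)=\max_s\{\langle\xi(s),y\rangle-u_s\}$. For $Z'$ with law in $\mathcal U$, let $\nu$ be the law of a maximizing index at $Z'$. Then
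$$\mathbb E\ell(Z')\le\varphi(\nu)-u^\top\nu\le\varphi(\mu)-u^\top\mu\le\mathbb E\langle\xi,X\rangle+r-u^\top\mu-\gamma/2.$$
On the other hand, $Z=X+r\xi^\sharp$ has its law in $\widehat{\mathbb B}$, and choosing the index $S$ gives $\mathbb E\ell(Z)\ge\mathbb E\langle\xi,X\rangle+r-u^\top\mu$. Hence (a) fails. ∎
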